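\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Lt}{\mathcal{L}_{\tau}}
\newcommand{\Ls}{\mathcal{L}_{*}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tphi}{\widetilde{\phi}}
\newcommand{\ttheta}{\widetilde{\theta}}
\newcommand{\tx}{\widetilde{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\Argmax}{Arg\,max}

\title{A Short Convergence Proof for Deterministic Decoding\\ in Variational Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational autoencoder with a deterministic decoder (DD-VAE) is trained through a relaxed objective with a temperature $\tau$. The main theorem of Polykovskiy and Vetrov states that, as $\tau \to 0$, the reconstruction error is $\mathcal{O}(1/\log(1/\tau))$ and the limiting encoder is lossless and optimal. We derive all three conclusions from one inequality and Fatou's lemma. The proof uses no compactness of the parameter sets and improves $\mathcal{O}$ to $o$. It covers every DD-VAE with kernel proposals and a decoder built from analytic and ReLU layers. For arbitrary decoder scores, we show that the printed statement is false. There we prove it under a margin condition weaker than the one that the original proof uses implicitly.
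\end{abstract}

\section{Introduction}

A variational autoencoder \citep{kingma} generates an object by drawing a latent code and passing it to a stochastic decoder. In the DD-VAE of \citet{pv}, the decoder always outputs its top-scoring token. The evidence lower bound (ELBO) of this model is $-\infty$ unless reconstruction is lossless, so training maximizes a smooth surrogate while lowering a temperature. Theorem~1 of their paper justifies this procedure.

The original proof has five lemmas: pointwise convergence of the surrogate, continuity of the optimal error rate, a bound on the error, existence of an optimum, and an $\epsilon$--$\delta$ argument by contradiction. We treat the surrogate as a penalty method and bound the Kullback--Leibler term and the error together. One passage to the limit then gives both optimality and the rate.

The statement itself needs a qualification. The first lemma of the original proof takes the differences of decoder scores to have a bounded density. This does not follow from the listed hypotheses, even for continuous scores. Some condition of this kind is needed, since with unrestricted scores two of the three conclusions can fail. We state a weaker condition explicitly and prove that the DD-VAE architecture always satisfies it.

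The paper makes three contributions:
\begin{itemize}
    \item We give a short proof of the convergence theorem, with a sharper rate, that applies whenever the pointwise convergence claimed in the original proof is true;
    \item We show that for kernel proposals and network decoders the theorem holds with no added hypothesis;
    \item We give counterexamples to the rate and to optimality for unrestricted scores, and show that the limiting encoder is lossless even then.
\end{itemize}
No result of \citet{pv} is used in our proofs.

\section{Deterministic Decoder VAE (DD-VAE)}

We first recall the model. Section~\ref{sec:margin} introduces the margin condition, Section~\ref{sec:relaxation} gives two bounds on the relaxed objective, and Section~\ref{sec:convergence} states the theorem.

Let $V$ be a finite vocabulary with $|V| \ge 2$, and let $p(x)$ be a distribution on a set $\chi$ of nonempty sequences over $V$ of length at most $L$. An end-of-sequence token, if used, counts as part of the sequence. The set $\chi$ is finite, and we discard sequences of probability zero. The prior $p(z)$ and the proposals $q_\phi(z \mid x)$, $\phi \in \Phi$, are densities on $\mathbb{R}^d$. We write $\Pp_\phi$ and $\E_\phi$ for probability and expectation under $p(x)q_\phi(z \mid x)$, and put
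\begin{equation}
    \KL(\phi) = \E_{x \sim p(x)}\KL\big(q_\phi(z \mid x) \,\|\, p(z)\big) \in [0, \infty].
\end{equation}

A decoder $\theta \in \Theta$ gives token $s$ a score $\pi^\theta_{x,i,s}(z) \in [0,1]$, which depends on the prefix $x_1, \dots, x_{i-1}$ and measurably on $z$. Its output $\tx_\theta(z)$ is built by choosing the top-scoring token at each step, and a tie counts as an error. Define the \emph{gaps} and the \emph{margin} by
\begin{equation}
    \delta^\theta_{i,s}(x,z) = \pi^\theta_{x,i,x_i}(z) - \pi^\theta_{x,i,s}(z),
    \qquad
    m_\theta(x,z) = \min_{i \le |x|,\; s \ne x_i}\delta^\theta_{i,s}(x,z).
\end{equation}
There are at most $L|V|$ gaps, and $\tx_\theta(z) = x$ exactly when $m_\theta(x,z) > 0$. The sequence-wise error rate is therefore
\begin{equation}
    \Delta(\tx_\theta, \phi) = \Pp_\phi(m_\theta \le 0).
\end{equation}
Let $\Delta(\phi)$ be the least error rate of any measurable decoding rule, so that $0 \le \Delta(\phi) \le \Delta(\tx_\theta, \phi)$ for all $\theta$. The ELBO of DD-VAE is
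\begin{equation}
    \Ls(\theta, \phi) =
    \begin{cases}
        -\KL(\phi), & \Delta(\tx_\theta, \phi) = 0,\\
        -\infty, & \text{otherwise},
    \end{cases}
    \label{eq:elbo}
\end{equation}
and $\Omega \subseteq \Theta \times \Phi$ denotes the set where it is finite.

\subsection{Margins for proposals with bounded support \label{sec:margin}}

We say that a model satisfies the \emph{margin condition} if
\begin{equation}
    \lim_{t \to 0+}\log(1/t)\,\Pp_\phi(m_\theta \le t) = 0
    \qquad \text{for each } (\theta, \phi) \in \Omega.
    \label{eq:margin}
\end{equation}
No uniformity in the parameters is required. If the gaps have bounded densities, as the original proof takes them to, the probability is $\mathcal{O}(t)$ and the condition holds.

The proposals of DD-VAE are products of shifted and rescaled copies of a bounded kernel supported on $[-1,1]$. Each is thus a bounded density with bounded support. Call a decoder a \emph{network} if, for each fixed $\theta$, its scores are computed from $z$ by finitely many operations, each either real analytic everywhere (affine maps, products, sigmoid, $\tanh$, softmax) or a ReLU or LeakyReLU. This includes the GRU and fully connected decoders of \citet{pv}.

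\begin{proposition}
\label{prop:network}
If every proposal is a bounded density with bounded support and the decoder is a network, then the margin condition holds.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:network}.
\end{proof}

Gaussian proposals make $\Omega$ empty as soon as $|\chi| \ge 2$, because a decoder cannot output each of two sequences at almost every $z$. The theorem is then vacuous.

\subsection{Approximating ELBO \label{sec:relaxation}}

For $\tau \in (0,1)$, the relaxation replaces the indicator of $t > 0$ by $\sigma_\tau(t) = \big(1 + (1/\tau - 1)e^{-t/\tau}\big)^{-1}$. With $\ell_\tau = -\log\sigma_\tau$, the relaxed ELBO is
\begin{equation}
    \Lt(\theta, \phi) = -\KL(\phi) - R_\tau(\theta, \phi),
    \qquad
    R_\tau(\theta, \phi) = \E_\phi\sum_{i=1}^{|x|}\sum_{s \ne x_i}\ell_\tau\big(\delta^\theta_{i,s}\big).
\end{equation}
The function $\ell_\tau$ is positive and decreasing, with $\ell_\tau(0) = \log(1/\tau)$ and $\ell_\tau(\sqrt{\tau}) \le \tau^{-1}e^{-1/\sqrt{\tau}} \le 6\sqrt{\tau}$. Keeping only the smallest gap gives, for every $t$,
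\begin{equation}
    R_\tau(\theta, \phi) \ge \ell_\tau(t)\,\Pp_\phi(m_\theta \le t).
    \label{eq:lower}
\end{equation}
If $m_\theta \ge 0$ almost surely, every term of the sum is at most $\ell_\tau(0)$, and at most $\ell_\tau(\sqrt{\tau})$ when $m_\theta > \sqrt{\tau}$. In that case
\begin{equation}
    R_\tau(\theta, \phi) \le L|V|\Big[\log(1/\tau)\,\Pp_\phi\big(m_\theta \le \sqrt{\tau}\big) + 6\sqrt{\tau}\Big].
    \label{eq:upper}
\end{equation}

\subsection{Convergence of optimal parameters \label{sec:convergence}}

\begin{theorem}
\label{thm:main}
In the setting above, suppose that
\begin{enumerate}
    \item[(i)] $\Omega \ne \emptyset$;
    \item[(ii)] for each $x$, the map $\phi \mapsto q_\phi(\cdot \mid x)$ is continuous in total variation;
    \item[(iii)] whenever $\Delta(\phi) = 0$, some $\theta \in \Theta$ has $\Delta(\tx_\theta, \phi) = 0$.
\end{enumerate}
Let $\tau_n \in (0,1)$ tend to zero, and let
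\begin{equation}
    (\theta_n, \phi_n) \in \Argmax_{\theta \in \Theta,\, \phi \in \Phi}\Lo_{\tau_n}(\theta, \phi),
    \qquad \phi_n \to \tphi \in \Phi,
    \qquad \ttheta \in \Argmax_{\theta \in \Theta}\Ls(\theta, \tphi).
\end{equation}
Then:
\begin{enumerate}
    \item[(a)] $\Delta(\tx_{\theta_n}, \phi_n) \to 0$ and $\Delta(\tphi) = 0$.
    \item[(b)] For kernel proposals and a network decoder, and more generally under the margin condition,
    \begin{equation}
        \Delta(\tx_{\theta_n}, \phi_n) = o\left(\frac{1}{\log(1/\tau_n)}\right),
        \qquad
        \Ls(\ttheta, \tphi) = \sup_{\theta \in \Theta,\, \phi \in \Phi}\Ls(\theta, \phi).
    \end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Bounded length and (i)--(iii) are the hypotheses of \citet{pv}, who call (ii) equicontinuity. They also assume that $\Theta$ and $\Phi$ are compact, and their proof uses continuity of $\KL(\phi)$. We need neither.

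The margin condition excludes no model to which their argument applies. That argument starts from the claim that $\Lt \to \Ls$ pointwise, which on $\Omega$ means $R_\tau \to 0$. Since $\ell_\tau(\tau) \ge \log(1/\tau) - 1$, Eq.~\ref{eq:lower} gives
\begin{equation}
    R_\tau(\theta, \phi) \ge \big(\log(1/\tau) - 1\big)\,\Pp_\phi(m_\theta \le \tau).
    \label{eq:converse}
\end{equation}
By Eqs.~\ref{eq:upper} and~\ref{eq:converse}, their claim holds on $\Omega$ if and only if the margin condition does.

\section{Related Work}

The model, the relaxation and the convergence statement are due to \citet{pv}, and theirs is the only earlier proof we know. Their Lemma~3 already compares a relaxed maximizer with a lossless pair and charges $\log(1/\tau)$ for an error, but drops the $\KL$ term. Their Lemma~5 makes a second comparison and drops the error term instead.

Keeping both terms is the classical convergence argument for penalty methods, which also shows that the weighted penalty tends to zero \citep{luenberger}. \citet{royset} presents the general principle in the language of epi-convergence. Related smoothings have been studied for chance constraints \citep{cao} and for convex programs \citep{li}. Lower semicontinuity of the Kullback--Leibler divergence is well known \citep{posner}. We include the usual proof for convergence in total variation.

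Eq.~\ref{eq:margin} is a logarithmic analogue of the margin assumption in classification \citep{mammen}. Proposition~\ref{prop:network} rests on the classical sublevel set estimate for a function with a nonvanishing derivative of some order \citep[see][]{carbery}. We reproduce its standard proof by divided differences.

\section{Counterexamples \label{sec:examples}}

Two synthetic models show that neither conclusion of Theorem~\ref{thm:main}(b) holds for arbitrary scores, even with $\mathcal{O}$ in place of $o$. In both, $x$ is a single token, uniform on $V = \{-1, 1\}$, and the prior is $\mathcal{U}[-1,1]$. The encoder $\phi \in \{0, 1/2\}$ outputs $z = xu$ with $u \sim \mathcal{U}[\phi, 1]$. This is a uniform kernel proposal, with $\KL(0) = \log 2$ and $\KL(1/2) = \log 4$.

The decoder $\theta \in [0,1]$ gives token $s$ the score $(1 + s\,g_\theta(z))/2$, where $g_\theta$ is odd, constant on $[1, \infty)$, and
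\begin{equation}
    g_\theta(u) = \max(u - \theta^2, 0)\,\exp\big(-(u + \theta)^{-4}\big), \qquad 0 < u \le 1.
\end{equation}
The margin is $m_\theta = g_\theta(u) \ge 0$. Below, $\Phi$ is finite and $\Theta$ is compact and contains $\theta = 0$, which is lossless for both encoders. The scores are jointly continuous in $(\theta, z)$, so $\Lt$ has maximizers. Thus the models meet every assumption printed in the original theorem.

Write $\lambda = \log(1/\tau)$ and let $\lambda \ge 16$. If $u + \theta \le \lambda^{-1/4}$, then $g_\theta(u) \le \tau$. By Eq.~\ref{eq:converse},
\begin{equation}
    R_\tau(\theta, 0) \ge (\lambda - 1)\big(\lambda^{-1/4} - \theta\big).
    \label{eq:flat}
\end{equation}

\subsection{A suboptimal limit}

Take $\Theta = \{0\}$ and $\Phi = \{0, 1/2\}$. Eq.~\ref{eq:flat} gives $R_\tau(0,0) \to \infty$. For $\phi = 1/2$ the margin is at least $e^{-16}/2$, so $R_\tau(0, 1/2) \to 0$ by Eq.~\ref{eq:upper}. Hence $\phi_n = 1/2$ for all large $n$, and
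\begin{equation}
    \Ls(\ttheta, \tphi) = -\log 4 < -\log 2 = \Ls(0,0).
\end{equation}

\subsection{A slow error rate}

Take $\Theta = [0,1]$ and $\Phi = \{0\}$. Maximizing $\Lt$ now means minimizing $R_\tau(\theta, 0)$, and $\Delta(\tx_\theta, 0) = \theta^2$. For $\theta = 2\lambda^{-1/4}$ we have $g_\theta(u) \ge \max(u - \theta^2, 0)\,\tau^{1/16}$, so
\begin{equation}
    \Pp_0\big(m_\theta \le \sqrt{\tau}\big) \le 4\lambda^{-1/2} + \tau^{7/16}.
\end{equation}
Eq.~\ref{eq:upper} then gives $R_\tau(\theta, 0) = \mathcal{O}(\lambda^{1/2})$. By Eq.~\ref{eq:flat}, every $\theta \le \lambda^{-1/4}/2$ has $R_\tau(\theta, 0) \ge (\lambda - 1)\lambda^{-1/4}/2$, which is larger for small $\tau$. All maximizers therefore eventually have $\theta > \lambda^{-1/4}/2$. Their error rate exceeds $\lambda^{-1/2}/4$ and is not $\mathcal{O}(1/\lambda)$.

\section{Discussion}

The relaxed ELBO is a penalty method that charges at least $\log(1/\tau)$ per unit of reconstruction error. Once this charge and the $\KL$ term appear in the same inequality, there is no need to prove that $\Delta(\phi)$ is continuous or that the lossless encoders form a compact set. The existence of an optimum of $\Ls$ comes out as a conclusion.

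The relaxation charges almost as much for a correct token that wins by less than $\tau$. The counterexamples put too much probability on such near-ties by using scores that are flat to infinite order at a decision boundary. Proposition~\ref{prop:network} rules this out for the architectures used in DD-VAE.

\appendix

\section{Proof of Theorem 1 \label{app:main}}

Put $\lambda_n = \log(1/\tau_n)$ and $\Delta_n = \Delta(\tx_{\theta_n}, \phi_n)$, and fix any $(\theta, \phi) \in \Omega$. Eq.~\ref{eq:lower} at $t = 0$ and the maximality of $(\theta_n, \phi_n)$ give
\begin{equation}
    \KL(\phi_n) + \lambda_n\Delta_n \le -\Lo_{\tau_n}(\theta_n, \phi_n) \le \KL(\phi) + R_{\tau_n}(\theta, \phi).
    \label{eq:key}
\end{equation}
Here $\KL(\phi) < \infty$ and $\Pp_\phi(m_\theta \le \sqrt{\tau_n}) \to \Pp_\phi(m_\theta \le 0) = 0$. By Eq.~\ref{eq:upper}, $R_{\tau_n}(\theta, \phi)$ is thus always $o(\lambda_n)$, and it is $o(1)$ under the margin condition.

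\paragraph{(a)} Dividing Eq.~\ref{eq:key} by $\lambda_n$ shows that $\Delta_n \to 0$. Now use the decoder $\theta_n$ with the encoder $\tphi$. By (ii),
\begin{equation}
    \Delta(\tphi) \le \Delta(\tx_{\theta_n}, \tphi) \le \Delta_n + \E_{x \sim p(x)}\int\big|q_{\phi_n}(z \mid x) - q_{\tphi}(z \mid x)\big|\,dz \to 0.
\end{equation}

\paragraph{(b)} Take a subsequence along which $\KL(\phi_n)$ tends to its lower limit. By (ii), we can thin it so that the proposals converge almost everywhere to those of $\tphi$. In $\KL(q \,\|\, p) = \int\big(q\log(q/p) - q + p\big)\,dz$, the integrand takes values in $[0, \infty]$ and is lower semicontinuous in $q$. Fatou's lemma therefore gives $\KL(\tphi) \le \liminf_n \KL(\phi_n)$. Taking the upper limit in Eq.~\ref{eq:key} along the full sequence, we get
\begin{equation}
    \KL(\tphi) + \limsup_{n \to \infty}\lambda_n\Delta_n \le \KL(\phi)
    \qquad \text{for every } (\theta, \phi) \in \Omega.
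    \label{eq:limit}
\end{equation}
By (a) and (iii), some decoder is lossless for $\tphi$, so $\Ls(\ttheta, \tphi) = -\KL(\tphi)$. By Eq.~\ref{eq:limit}, this is at least every finite value of $\Ls$. Hence $(\ttheta, \tphi)$ is optimal and lies in $\Omega$. Substituting it for $(\theta, \phi)$ in Eq.~\ref{eq:limit} gives $\lambda_n\Delta_n \to 0$. \qed

\section{Proof of Proposition 1 \label{app:network}}

Fix $(\theta, \phi) \in \Omega$. Choosing one linear branch of each ReLU or LeakyReLU turns every gap into an analytic function on $\mathbb{R}^d$. So there is a finite family of analytic functions such that, for each $(x,z)$, we have $m_\theta(x,z) = f(z)$ for some member $f$. Since $m_\theta > 0$ almost surely, we may discard the zero function. The finitely many proposals are bounded and vanish outside a compact set $B$. It therefore suffices to show, for analytic $f \not\equiv 0$, that $\{z \in B : |f(z)| \le t\}$ has volume $\mathcal{O}(t^\alpha)$ for some $\alpha > 0$. By compactness, it is enough to prove such a bound near each point $a \in B$.

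The Taylor series of $f$ at $a$ is nonzero. Hence, for some unit vector $v$ and some $k \ge 0$, we have $|\partial_v^k f| \ge c > 0$ on a ball $U$ around $a$. Let $S = \{z \in U : |f(z)| \le t\}$. If $k = 0$, then $S$ is empty for $t < c$. Otherwise, restrict $f$ to a line parallel to $v$, and suppose that $S$ contains points of this line with coordinates $u_0, \dots, u_k$ at mutual distances at least $h$. The mean value theorem for divided differences gives a point $\xi$ in their convex hull with
\begin{equation}
    \frac{c}{k!} \le \frac{|f^{(k)}(\xi)|}{k!} = \bigg|\sum_{j=0}^{k}\frac{f(u_j)}{\prod_{l \ne j}(u_j - u_l)}\bigg| \le \frac{(k+1)\,t}{h^k}.
\end{equation}
This is impossible for $h = 2\big((k+1)!\,t/c\big)^{1/k}$. For this $h$, a maximal $h$-separated subset of $S$ on the line has at most $k$ points, so $S$ meets the line in length at most $2kh$. By Fubini's theorem, $S$ has volume $\mathcal{O}(t^{1/k})$. \qed

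\end{document}
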